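# A SHORT CONVERGENCE PROOF FOR A RIEMANNIAN NEWTON ALGORITHM FOR NONLINEAR EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Zhao, Bai, and Jin for their Riemannian Newton algorithm for total energy minimization. For every Armijo parameter $\sigma\in(0,1/2]$, all accumulation points are stationary. If the Riemannian Hessian is positive definite at one of them, then the whole sequence converges to it on the Grassmann manifold, and it does so quadratically when $\sigma<1/2$. The proof rests on first-order Taylor expansions of matrix functions. The original theorem also asserts the quadratic rate for $\sigma=1/2$. An example of order two shows that this endpoint case is false.

**Keywords.** Nonlinear eigenvalue problem, inexact Newton method, Grassmann manifold, Armijo rule, quadratic convergence

**AMS subject classifications.** 65F15, 49M15, 65K05

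## 1. Introduction

This paper concerns the problem

$$\min_{X\in\mathbb R^{n\times k}} E(X):=\frac12\operatorname{tr}(X^TLX)+\frac\alpha4\rho(X)^TL^{-1}\rho(X)\quad\text{s.t.}\quad X^TX=I_k. \tag{1.1}$$

Here $1\le k<n$, $\alpha>0$, the symmetric matrix $L$ is a discrete Laplacian, and $\rho(X):=\operatorname{diag}(XX^T)$. If $L$ is singular, $L^{-1}$ stands for its Moore–Penrose inverse. We write $\operatorname{diag}(M)$ for the vector of diagonal entries of $M$, and $\operatorname{Diag}(v)$ for the diagonal matrix built from a vector $v$. The first-order conditions for (1.1) lead to the nonlinear eigenvalue problem

$$H(X)X=X\Lambda,\qquad X^TX=I_k,\qquad H(X):=L+\alpha\operatorname{Diag}(L^{-1}\rho(X)),$$

which models the Hartree–Fock and Kohn–Sham equations [15].

Zhao, Bai, and Jin [16] solve (1.1) by an inexact Newton method on the Grassmann manifold, with an Armijo line search whose parameter is $\sigma\in(0,1/2]$. Their main result is global and quadratic convergence [16, Theorems 4.1 and 4.6]. For the same algorithm we prove the following.

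1. From any starting point, every accumulation point is stationary (Theorem 4.1).
2. If the Riemannian Hessian is positive definite at an accumulation point, then the whole sequence converges to it on the Grassmann manifold. The rate is quadratic for $\sigma<1/2$ and at least R-linear for $\sigma=1/2$ (Theorem 4.4).
3. For $\sigma=1/2$, the rate can be exactly linear although the Hessian is positive definite (Proposition 5.1).

Thus we obtain all of their result except the quadratic rate at $\sigma=1/2$, which is false. The condition $\sigma<1/2$ is the classical one in Euclidean space [10], and the experiments in [16] satisfy it.

In [16], stationarity and convergence of the whole sequence are proved by subsequence arguments modeled on [8]. Acceptance of the unit step is proved as in [14], through the Hessian of the pullback of $E$ by a second-order retraction. The rate then requires an error bound and a comparison of gradients [1, Lemmas 7.4.8 and 7.4.9]. Several later papers treat related methods. In [7], the iterates are confined to a level set, and the retraction is compared with the exponential map. In [2], acceptance of the unit step is deduced, for second-order retractions, from a superlinear decrease of the distance to the minimizer. In [3], the line search acts on the squared norm of a vector field, and the analysis uses parallel transport and inverse retractions.

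Our local argument comes from a single estimate. Along a Newton step, the gradient $G$ becomes $(1-t)G+O(\|G\|^2)$ at time $t$. Integrating this formula determines the stepsize, and evaluating it at that stepsize shows that the gradient contracts. The length of each step is then bounded by a multiple of the drop in $\|G\|$, which gives both the convergence of the whole sequence and the error bound along it. We need no pullback Hessian, second-order property of the retraction, parallel transport, isolation of the minimizer, or prior local convergence theorem.

The individual devices have precedents. Our global argument adapts the backtracking estimate of Boumal, Absil, and Cartis [4]. Measuring the progress of Newton's method by the residual is classical; see [9] and [5, section 9.5.3]. Bounding a step by the drop in a nonnegative function is Caristi's condition [6], and Eisenstat and Walker [12] use such a bound with the residual norm for inexact Newton methods. Our contribution is to reduce the theorem of [16] to these few steps and to settle its endpoint case.

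Section 2 lists the background facts, and section 3 describes the algorithm. Section 4 contains the convergence proof, section 5 the counterexample, and section 6 a summary.

## 2. Preliminaries

Let $\langle Y,Z\rangle:=\operatorname{tr}(Y^TZ)$, with norm $\|\cdot\|$, and let $O_k$ be the orthogonal group. The Stiefel manifold $\mathrm{St}(k,n):=\{X\in\mathbb R^{n\times k}:X^TX=I_k\}$ is compact. The Grassmann manifold is its Riemannian quotient, with points $[X]:=\{XQ:Q\in O_k\}$. Tangent vectors at $[X]$ are represented isometrically by the horizontal space

$$\mathcal H_X:=\{Z\in\mathbb R^{n\times k}:X^TZ=0\},$$

whose orthogonal projector is $P_X:=I_n-XX^T$; see [1, 11].

The Riemannian distance between $[X]$ and $[Y]$, written $\operatorname{dist}(X,Y)$, is the infimum of the lengths of curves in $\mathrm{St}(k,n)$ from $X$ to a point of $[Y]$. Since a chord is no longer than its arc,

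$$\min_{Q\in O_k}\|X-YQ\|\le\operatorname{dist}(X,Y). \tag{2.1}$$

Arithmetic is exact throughout. We use one property of the conjugate gradient (CG) method: for a symmetric positive definite system of dimension $m$, it reaches the solution in at most $m$ steps [13].

## 3. Riemannian Newton Algorithm

### 3.1. Riemannian gradient and Riemannian Hessian

The Euclidean gradient of $E$ is $H(X)X$. Define the polynomial map

$$G(X):=(I_n-XX^T)H(X)X.$$

Along a curve $\gamma$ in $\mathrm{St}(k,n)$, the matrix $\gamma^T\gamma'$ is skew-symmetric and $\gamma^TH(\gamma)\gamma$ is symmetric. Hence

$$\frac{d}{dt}E(\gamma(t))=\langle G(\gamma(t)),\gamma'(t)\rangle, \tag{3.1}$$

so $G(X)\in\mathcal H_X$ represents the Riemannian gradient. The Riemannian Hessian at $[X]$ is represented by the symmetric operator $A_XZ:=P_X\,\mathrm DG(X)[Z]$ on $\mathcal H_X$ [1, Chapter 5]. For $Z\in\mathcal H_X$, the product rule gives

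$$A_XZ=P_X\Big(H(X)Z-ZX^TH(X)X+2\alpha\operatorname{Diag}\big(L^{-1}\operatorname{diag}(XZ^T)\big)X\Big)$$

and

$$\mathrm DG(X)[Z]=A_XZ-XZ^TG(X). \tag{3.2}$$

For $Q\in O_k$ we have $E(XQ)=E(X)$, $G(XQ)=G(X)Q$, and $A_{XQ}(ZQ)=(A_XZ)Q$. Thus $E(X)$, $\|G(X)\|$, and the spectrum of $A_X$ depend only on $[X]$.

### 3.2. The retraction

The retraction of [16] sends $Z\in\mathcal H_X$ to the orthonormal polar factor of $X+Z$, namely

$$R_X(Z):=(X+Z)(I_k+Z^TZ)^{-1/2}. \tag{3.3}$$

**Lemma 3.1.** *Fix $r>0$. Uniformly for $X\in\mathrm{St}(k,n)$, $Z\in\mathcal H_X$ with $\|Z\|\le r$, and $t\in[0,1]$, the curve $\gamma(t):=R_X(tZ)$ satisfies*

$$\gamma'(t)=Z+O(\|Z\|^2), \tag{3.4}$$

$$E(\gamma(t))=E(X)+t\langle G(X),Z\rangle+O(t^2\|Z\|^2), \tag{3.5}$$

$$G(\gamma(t))=G(X)+tA_XZ+O\big(\|G(X)\|\,\|Z\|+\|Z\|^2\big). \tag{3.6}$$

*Proof.* Formula (3.3) is smooth in $(X,Z)$ on all of $\mathbb R^{n\times k}\times\mathbb R^{n\times k}$, with $R_X(0)=X$ and $\mathrm DR_X(0)=\mathrm{id}$. So $R$, $E\circ R$, and $G\circ R$ have bounded second derivatives on the compact set $\mathrm{St}(k,n)\times\{\|Z\|\le r\}$. Apply Taylor's theorem at $Z=0$, using (3.2) for the last formula. □

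### 3.3. The algorithm

The following is [16, Algorithm 3.2]. We abbreviate

$$G_j:=G(X^j),\qquad g_j:=\|G_j\|,\qquad A_j:=A_{X^j}.$$

**Algorithm 3.2.**

**Step 0.** Choose $X^0\in\mathrm{St}(k,n)$, $\beta,\eta\in(0,1)$, and $\sigma\in(0,1/2]$. Put $j:=0$.

**Step 1.** Put $\eta_j:=\min\{\eta,g_j\}$. Run CG on $A_jZ=-G_j$ to find $Z_j\in\mathcal H_{X^j}$ with

$$\|A_jZ_j+G_j\|\le\eta_jg_j, \tag{3.7}$$

$$\langle G_j,Z_j\rangle\le-\eta_j\|Z_j\|^2. \tag{3.8}$$

If CG cannot meet these conditions, take $Z_j:=-G_j$.

**Step 2.** Let $t_j$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which

$$E(R_{X^j}(tZ_j))-E(X^j)-\sigma t\langle G_j,Z_j\rangle\le0. \tag{3.9}$$

Put $X^{j+1}:=R_{X^j}(t_jZ_j)Q_j$ with any $Q_j\in O_k$.

**Step 3.** Increase $j$ by one and return to Step 1.

If $g_j=0$, we take $Z_j=0$. The class $[X^j]$ then stays fixed and the estimates below are trivial, so we assume $g_j>0$ when analyzing a step.

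## 4. Convergence Analysis

The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, are independent of $j$ and $X^0$.

### 4.1. Global convergence

**Theorem 4.1.** *For every $\sigma\in(0,1/2]$, the line search in Algorithm 3.2 terminates at each step, and $\sum_jg_j^4<\infty$. In particular, $G(X_*)=0$ at every accumulation point $X_*$ of $\{X^j\}$.*

*Proof.* Choose $r\ge1$ such that $\|G(X)\|\le\eta r$ and $A_X$ has operator norm at most $(1-\eta)r$ for all $X\in\mathrm{St}(k,n)$. Then $\eta_j\ge g_j/r$. Both kinds of direction satisfy (3.8), and both satisfy

$$g_j/r\le\|Z_j\|\le r.$$

Indeed, (3.8) gives $\|Z_j\|\le g_j/\eta_j\le r$. The lower bound is clear if $Z_j=-G_j$. Otherwise it follows from (3.7), which gives $\|A_jZ_j\|\ge(1-\eta)g_j$.

By (3.5) and (3.8), for $t\in[0,1]$ the left side of (3.9) is at most

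$$t\big(Ct-(1-\sigma)\eta_j\big)\|Z_j\|^2.$$

Backtracking therefore stops with $t_j\ge\min\{1,\beta(1-\sigma)\eta_j/C\}\ge c\eta_j$. Consequently,

$$E(X^j)-E(X^{j+1})\ge\sigma t_j\eta_j\|Z_j\|^2\ge c\,g_j^4.$$

Since $E$ is bounded on $\mathrm{St}(k,n)$, summation gives $\sum_jg_j^4<\infty$. The last assertion follows from the continuity of $G$. □

### 4.2. Quadratic convergence

We make the same assumption as in [16].

**Assumption 4.2.** *The point $X_*$ is an accumulation point of $\{X^j\}$, and $A_{X_*}$ is positive definite.*

Write $d_j:=\operatorname{dist}(X^j,X_*)$. If $G(X_*)=0$, then $G$ vanishes on $[X_*]$. As $G$ is Lipschitz on bounded sets, (2.1) then gives

$$g_j\le Cd_j. \tag{4.1}$$

The next lemma describes one step near such a point.

**Lemma 4.3.** *Let $X_*\in\mathrm{St}(k,n)$ be any point with $G(X_*)=0$ and $A_{X_*}$ positive definite. There are $\delta,\kappa>0$, independent of $X^0$, such that whenever $d_j<\delta$:*

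(i) *$t_j\ge\beta$, and $t_j=1$ if $\sigma<1/2$;*

(ii) *$g_{j+1}\le(1-t_j)g_j+\kappa g_j^2$ and $\operatorname{dist}(X^j,X^{j+1})\le\kappa g_j$.*

*Proof.* We drop the index from $X^j,G_j,g_j,A_j,Z_j$. By (2.1) and continuity, $A$ is uniformly positive definite when $\delta$ is small. By (4.1), reducing $\delta$ makes $g$ as small as we wish.

Since CG reaches the exact solution, it can meet (3.7). Any $Z$ satisfying (3.7) has $(1-\eta)g\le\|AZ\|\le2g$. Using also $\eta_j\le g$, we get

$$cg\le\|Z\|\le Cg,\qquad AZ=-G+O(g^2). \tag{4.2}$$

For small $g$, it follows that

$$\langle G,Z\rangle=-\langle AZ,Z\rangle+O(g^3)\le-cg^2. \tag{4.3}$$

As $\eta_j\|Z\|^2=O(g^3)$, condition (3.8) holds as well. So Step 1 returns a CG direction.

Let $\gamma(t):=R_X(tZ)$. Substituting (4.2) into (3.6) and (3.4) gives

$$G(\gamma(t))=(1-t)G+O(g^2),\qquad\gamma'(t)=Z+O(g^2)\qquad(0\le t\le1). \tag{4.4}$$

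By (3.1), the left side of (3.9) therefore equals

$$\int_0^t\langle G(\gamma(s)),\gamma'(s)\rangle\,ds-\sigma t\langle G,Z\rangle=t\Big(1-\frac t2-\sigma\Big)\langle G,Z\rangle+O(g^3).$$

The factor $1-t/2-\sigma$ is positive at $t=\beta$, and also at $t=1$ if $\sigma<1/2$. By (4.3), these stepsizes satisfy (3.9) when $g$ is small. This proves (i). For (ii), evaluate the first formula in (4.4) at $t_j$, and use the second to bound the length of $\gamma$ by $Cg$. □

**Theorem 4.4.** *Let $\sigma\in(0,1/2]$, and let Assumption 4.2 hold. Then the whole sequence $\{[X^j]\}$ converges to $[X_*]$, at least R-linearly. If $\sigma<1/2$, then for all large $j$,*

$$t_j=1,\qquad g_{j+1}\le Cg_j^2,\qquad d_{j+1}\le Cd_j^2.$$

*Proof.* By Theorem 4.1, $G(X_*)=0$, so (4.1) and Lemma 4.3 apply. Reduce $\delta$ until $d_j<\delta$ implies $\kappa g_j\le\beta/2$. For such $j$ we have $g_{j+1}\le(1-\beta/2)g_j$. With $K:=2\kappa/\beta$, the triangle inequality gives

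$$|d_{j+1}-d_j|\le\kappa g_j\le K(g_j-g_{j+1})\qquad\text{whenever }d_j<\delta. \tag{4.5}$$

Thus, at such a step, $d_j+Kg_j$ does not increase and $d_j-Kg_j$ does not decrease.

Since $X_*$ is an accumulation point, (4.1) gives $\liminf_j(d_j+Kg_j)=0$. Choose $J$ with $d_J+Kg_J<\delta$. By induction, $d_j+Kg_j$ stays below $\delta$ and is nonincreasing for $j\ge J$. Hence it tends to $0$, and $[X^j]\to[X_*]$.

The sequence $d_j-Kg_j$ is then nondecreasing for $j\ge J$ and also tends to $0$. Therefore

$$d_j\le Kg_j\qquad(j\ge J).$$

Since $g_j$ decays geometrically, the convergence is R-linear. If $\sigma<1/2$, then $t_j=1$ for $j\ge J$, and Lemma 4.3 and (4.1) give

$$d_{j+1}\le Kg_{j+1}\le K\kappa g_j^2\le Cd_j^2.\qquad\square$$

## 5. The Endpoint $\sigma=1/2$

The proof of [16, Lemma 4.5] bounds the left side of (3.9), at $t=1$ and $\sigma=1/2$, by $C\|Z_j\|^3$. This does not make it nonpositive. The following example shows that the quadratic rate can in fact fail. It uses the data of [16, Example 6.1(a)] and is not needed for section 4.

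**Proposition 5.1.** *Let $n=2$, $k=1$, $\alpha=3$, and $L=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$. Then $X_*=(1,1)^T/\sqrt2$ is a global minimizer of (1.1) with positive definite Riemannian Hessian. Run Algorithm 3.2 with $\sigma=1/2$, any $\beta,\eta\in(0,1)$, $Q_j=1$, and CG started at zero. There are starting points arbitrarily close to $X_*$ for which $d_j>0$ for all $j$, $X^j\to X_*$, and*

$$\lim_{j\to\infty}\frac{d_{j+1}}{d_j}=1-\beta.$$

*Proof.* Put $x(\theta):=(\cos(\pi/4+\theta),\sin(\pi/4+\theta))^T$ and $f(\theta):=E(x(\theta))$. Direct calculation gives

$$f(\theta)=\frac32-\frac12\cos2\theta-\frac18\cos^22\theta,\qquad f''(\theta)=2\cos2\theta+\cos4\theta.$$

With respect to the unit tangent vector $x'(\theta)$, the Riemannian gradient and Hessian are $f'(\theta)$ and $f''(\theta)$. Thus $X_*=x(0)$ is a global minimizer with Hessian $3$. Moreover, $R_{x(\theta)}(zx'(\theta))=x(\theta+\arctan z)$, and $\operatorname{dist}(x(\theta),X_*)=|\theta|$ for $|\theta|\le\pi/2$.

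Suppose that $X^j=x(\theta)$ with $0<\theta\le\pi/8$. On $[0,\pi/8]$, the function $f''$ is strictly decreasing and greater than $1$. So CG returns the exact Newton direction $-\big(f'(\theta)/f''(\theta)\big)x'(\theta)$, which satisfies (3.8). To accept $t=1$, condition (3.9) demands a decrease of at least

$$\frac{f'(\theta)^2}{2f''(\theta)}=\int_0^\theta f'(s)\frac{f''(s)}{f''(\theta)}\,ds>f(\theta)-f(0).$$

This is impossible, because $f(0)$ is the global minimum. Lemma 4.3(i) therefore forces $t_j=\beta$ when $\theta$ is small. The next iterate is $x(\theta_+)$, where

$$\theta_+=\theta-\arctan\frac{\beta f'(\theta)}{f''(\theta)}=(1-\beta)\theta+O(\theta^2).$$

In particular, $0<\theta_+\le(1-\beta/2)\theta$ for all small $\theta>0$. Starting from such an angle, the angles stay positive and tend to zero, and their successive ratios tend to $1-\beta$. □

## 6. Conclusions

Global convergence of the algorithm of Zhao, Bai, and Jin follows from a decrease of at least $c\,g_j^4$ in the energy at each step. Near an accumulation point with positive definite Hessian, the expansion (4.4) determines the stepsize, and the inequality (4.5) turns the decay of the gradient into convergence of the iterates at the same rate. This rate is quadratic for every $\sigma\in(0,1/2)$, and Proposition 5.1 shows that the endpoint $\sigma=1/2$ cannot be included.

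## REFERENCES

[1] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, Princeton, 2008.

[2] G. Bareilles, F. Iutzeler, and J. Malick, *Newton acceleration on manifolds identified by proximal gradient methods*, arXiv:2012.12936.

[3] M. A. A. Bortoloti, T. A. Fernandes, and O. P. Ferreira, *On the globalization of Riemannian Newton method*, arXiv:2008.06557.

[4] N. Boumal, P.-A. Absil, and C. Cartis, *Global rates of convergence for nonconvex optimization on manifolds*, IMA J. Numer. Anal., 39 (2019), pp. 1–33.

[5] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, Cambridge, 2004.

[6] J. Caristi, *Fixed point theorems for mappings satisfying inwardness conditions*, Trans. Amer. Math. Soc., 215 (1976), pp. 241–251.

[7] X. Dai, L. Zhang, and A. Zhou, *Practical Newton methods for electronic structure calculations*, arXiv:2001.09285.

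[8] T. De Luca, F. Facchinei, and C. Kanzow, *A semismooth equation approach to the solution of nonlinear complementarity problems*, Math. Program., 75 (1996), pp. 407–439.

[9] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[10] J. E. Dennis, Jr. and J. J. Moré, *Quasi-Newton methods, motivation and theory*, SIAM Rev., 19 (1977), pp. 46–89.

[11] A. Edelman, T. A. Arias, and S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 303–353.

[12] S. C. Eisenstat and H. F. Walker, *Globally convergent inexact Newton methods*, SIAM J. Optim., 4 (1994), pp. 393–422.

[13] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[14] W. Ring and B. Wirth, *Optimization methods on Riemannian manifolds and their application to shape space*, SIAM J. Optim., 22 (2012), pp. 596–627.

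[15] C. Yang, W. Gao, and J. C. Meza, *On the convergence of the self-consistent field iteration for a class of nonlinear eigenvalue problems*, SIAM J. Matrix Anal. Appl., 30 (2009), pp. 1773–1788.

[16] Z. Zhao, Z.-J. Bai, and X.-Q. Jin, *A Riemannian Newton algorithm for nonlinear eigenvalue problems*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 752–774.
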